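# MINIMAX LEARNING RATES FOR PARTIALLY LINEAR FUNCTIONAL MODELS WITH STRONGLY CORRELATED SCALAR COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of the functional term in a partially linear functional model with $p$ bounded scalar covariates, at most $s$ of them active. Xia, Hou, He and Lv obtained the rate $s^2\log p/n$ under a condition that forces the function space to be finite dimensional. Later improvements keep the correlation between the curve and the scalar covariates bounded away from one. We remove both restrictions and determine the minimax rate, up to logarithms, for every degree of correlation when $s^2\le\max(n,p)$. If $\omega^2$ is the variance inflation factor, the scalar covariates cost at most $\min(\omega,s)\,s/n$ up to logarithms, whereas the usual analysis gives $\min(\omega^2,s)\,s/n$. One estimator attains the rate without knowing $s$, $\omega$ or the smoothness. A polynomial-time version does so, up to logarithms, when $s^2\log(np)\le n$. If $\omega$ is unrestricted, the term $s^2\log p/n$ cannot be improved.

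*Key words and phrases.* Functional data, high dimensions, collinearity, minimax rates, reproducing kernel Hilbert spaces.

## 1. Introduction

A curve recorded on a subject often comes with many scalar measurements, and many of these may reflect the same features as the curve. The contribution of the curve to a response is then hard to separate from that of the scalars. This paper quantifies the difficulty.

Without scalar covariates, the problem is functional linear regression. When the slope lies in a reproducing kernel Hilbert space (RKHS), Cai and Yuan [3] showed that the optimal prediction rate is $n^{-2r/(2r+1)}$, where $\ell^{-2r}$ is the eigenvalue decay of an operator formed from the kernel and the covariance of the curve. With scalar covariates $Z=(z_1,\dots,z_p)^T$, the model becomes

$$Y=\int_{\mathcal T}X(t)f^0(t)\,dt+Z^T\gamma^0+\epsilon. \tag{1.1}$$

Here $\epsilon\sim N(0,1)$ is independent of $(X,Z)$, the vector $\gamma^0$ has at most $s$ nonzero entries, and $n$ independent copies are observed.

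Xia, Hou, He and Lv [17, Theorem 2.3] analyzed least squares with an RKHS penalty and a Lasso penalty. They obtained the $\ell_1$ rate $s\sqrt{\log p/n}$ for $\gamma^0$ and the prediction rate $s^2\log p/n$ for the functional term, and conjectured optimality up to the sparsity. Lv, He and Wang [11] obtained $n^{-2r/(2r+1)}+s\log p/n$ for the same estimator, allowing sub-Gaussian curves. However, they require the projections of the $z_j$ on the curve to have bounded RKHS norms and a covariance matrix of bounded norm. Similar conditions appear in the work on partially linear models [12, 19]. They exclude the simple case in which a growing number of covariates are noisy copies of one feature of $X$.

We keep the eigenvalue and boundedness conditions of [17] and assume nothing more about the design. Let $\omega^2=1/(1-\varrho^2)$, where $\varrho$ is the largest canonical correlation between $X$ and $Z$. Suppose for the moment that $p\ge s^2$, $2\le\omega\le s$ and $\omega s\le n$. We show that the minimax rate for the functional term is, up to logarithms,

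$$n^{-\frac{2r}{2r+1}}+\min\Big\{\Big(\frac{\omega^2}{n}\Big)^{\frac{2r}{2r+1}},\ \frac{\omega s}{n}\Big\}+\Big(\frac{\omega s}{n}\Big)^2 .$$

For $\omega\ge s$ the rate stops growing, apart from a logarithm. The term $\omega s/n$ is linear in $\omega$, although variances are inflated by $\omega^2$. Thus the order $s^2/n$ is forced only when $\omega$ reaches $s$, while the penalized estimator can incur it already at $\omega\asymp\sqrt s$. For unrestricted $\omega$, we prove the conjecture of [17] for the functional term with no loss of a factor $s$.

Our estimator corrects the penalized one by testing many linear functionals of the residual. The test weights follow the debiasing methods of [9, 20], and combining such tests follows [5, 10]. We choose the functionals by Maurey's sampling argument [13]. Debiasing of a nonparametric component was studied for sparse additive models in [8]. The lower bounds build on work about a single linear functional of a sparse vector [1, 7, 14], recently extended to general loadings in [18], and on moment matching [2].

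Logarithmic gaps remain in some regimes. We also do not know whether the last term of the rate is necessary when $s^2>\max(n,p)$.

## 2. Theoretical results

### 2.1. Notation and definitions

Let $\mathcal H$ be the RKHS of a continuous kernel $K$ on a compact interval $\mathcal T$, and assume $\|f^0\|_K\le1$. Put $x=\int_{\mathcal T}X(t)K(t,\cdot)\,dt$, so that

$$\zeta_X(f):=\int_{\mathcal T}X(t)f(t)\,dt=\langle x,f\rangle_K .$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $T=\mathbb E[x\otimes x]$, with $\mu_1>0$ and orthonormal eigenvectors $\varphi_\ell$. These are the eigenvalues used in [3, 17]. Define

$$\psi(t)=\min_{m\ge0}\,(mt+\mu_{m+1}),\qquad t>0.$$

This function is nondecreasing and concave, and $\psi(t)\ge\min(t,\mu_1)$. If $\mu_\ell\asymp\ell^{-2r}$, then $\psi(t)\asymp t^{2r/(2r+1)}$ for $t\le1$.

We write $\|\cdot\|$ for the $L_2$ norm under the law of $(X,Z)$. On $\mathbb R^n$ we use $\langle y,y'\rangle_n=y^Ty'/n$ and its norm $\|\cdot\|_n$. Let $Sf=(\zeta_{X_i}(f))_{i\le n}$, and let $\mathbf Z$ be the design matrix, with columns $\mathbf z_j$. The adjoints are $S^*w=n^{-1}\sum_iw_ix_i$ and $\mathbf Z^*w=\mathbf Z^Tw/n$.

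Let $\hat\mu_1\ge\dots\ge\hat\mu_n$ be the eigenvalues of $SS^*$, with orthonormal eigenvectors $e_\ell$, and put $\hat\mu_{n+1}=0$. Denote by $P_m$ the projection on the span of $e_1,\dots,e_m$. Let $\hat m$ minimize $m/n+\hat\mu_{m+1}$ over $0\le m\le n$, and put $P=P_{\hat m}$. Finally, for $n\ge3$ set

$$\tau=\sqrt{\log(np)/n},\qquad \delta=s\tau^2,\qquad L=\log^3n,\qquad B=L(n^{-1}+\delta^2).$$

### 2.2. Upper bound

Let $\Pi_j$ be the $L_2$ projection of $z_j$ on the closure of $\{\zeta_X(f):f\in\mathcal H\}$, and put $\tilde\Pi=Z-\Pi$.

**Condition A** (Eigenvalue condition). $\mathbb E[\tilde\Pi\tilde\Pi^T]\succeq\Lambda_{\min}^2I$ for a constant $\Lambda_{\min}>0$.

**Condition B** (Design condition). Almost surely, $\max_j|z_j|\le C_z$ and $\|x\|_K\le C_x$.

These follow from the conditions of the same names in [17]. Constants in our upper bounds depend only on $\Lambda_{\min}$, $C_z$ and $C_x$.

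We do not assume Condition C of [17], which reads $\int f^2\le C_K\|\zeta_X(f)\|^2$ on $\mathcal H$. Applied to an $L_2(\mathcal T)$-orthonormal family, it gives $\dim\mathcal H\le C_K\,\mathbb E\int X^2<\infty$ by Bessel's inequality.

Let $\omega\ge1$ be any number such that

$$\|\zeta_X(h)\|\le\omega\,\|\zeta_X(h)+Z^Tv\|\qquad\text{for all }h\in\mathcal H,\ v\in\mathbb R^p. \tag{2.1}$$

The smallest choice is the one in the introduction. This is a definition and imposes no restriction. Indeed,

$$\|\zeta_X(h)+Z^Tv\|^2=\|\zeta_X(h)+\Pi^Tv\|^2+\|\tilde\Pi^Tv\|^2, \tag{2.2}$$

so (2.1) holds with $\omega^2=1+\Lambda_{\max}^2/\Lambda_{\min}^2$, where $\Lambda_{\max}^2\le pC_z^2$ is the norm of $\mathbb E[\Pi\Pi^T]$.

Throughout, we assume for a sufficiently small constant $c>0$ that

$$L/n\le\delta\le c/L. \tag{2.3}$$

The left inequality holds if $s\ge\log^2n$, and $s$ need only be an upper bound on the sparsity.

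**First step.** As in [17], let $(\hat f,\hat\gamma)$ minimize

$$\|\mathbf Y-Sf-\mathbf Z\gamma\|_n^2+\lambda\|f\|_K^2+\rho\|\gamma\|_1. \tag{2.4}$$

We take $\rho=12C_z\tau$ and any $\lambda\in[L/n,\delta]$. The choice $\lambda=L/n$ does not use $s$.

**Second step.** A *target* is a pair $(e,a)\in\mathbb R^n\times\mathbb R^p$, representing the functional $\langle e,Sf\rangle_n+a^T\gamma$. Its weight $w_{e,a}\in\mathbb R^n$ is a minimizer of

$$J_{e,a}(w)=\max\Big\{\|w\|_n,\ \frac{\|S^*(w-e)\|_K}{\sqrt{L/n}},\ \frac{\|\mathbf Z^*w-a\|_\infty}{\sqrt L\,\tau}\Big\}.$$

We use the following families of targets, for $1\le k\le n$, omitting empty ones.

- $\mathcal N_k$ consists of the pairs $(e,0)$ with $e$ in a $\frac12$-net of the unit sphere of the range of $P_k$. We take $|\mathcal N_k|\le5^k$.
- $\mathcal M_k$ consists of the pairs $(y/\|y\|_n,0)$, where $y\ne0$ is a sum of $k$ vectors from $\{\pm P\mathbf z_j\}$, with repetition allowed. Thus $|\mathcal M_k|\le(2p)^k$.
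- $\mathcal V$ consists of the pairs $(0,a_i)$, where the $a_i$ are orthonormal right singular vectors of $P\mathbf Z$ for its nonzero singular values. Thus $|\mathcal V|\le n$.

All these choices depend on the covariates only. For a family $\mathcal E$, put $t_{\mathcal E}^2=2\log(6n^2|\mathcal E|)/n$. Call $(f,\gamma)$ *feasible* if $\|f\|_K\le1$ and the residual $R=\mathbf Y-Sf-\mathbf Z\gamma$ satisfies

$$\|PR\|_n\le\frac{\sqrt{\hat m}+\sqrt{2\log n}}{\sqrt n},\qquad |\langle w_{e,a},R\rangle_n|\le t_{\mathcal E}\|w_{e,a}\|_n \tag{2.5}$$

for every family $\mathcal E$ and every $(e,a)\in\mathcal E$. Our estimator $(\tilde f,\tilde\gamma)$ is a feasible pair minimizing $\|\gamma-\hat\gamma\|_1$. If no pair is feasible, we take $(0,\hat\gamma)$.

We first state a result on two events. Let $\Omega_1$ be the event that, for all $h$ and $v$,

$$\|\zeta_X(h)+Z^Tv\|\le C_0\big\{\|Sh+\mathbf Zv\|_n+\sqrt{L/n}\,\|h\|_K+\sqrt L\,\tau\|v\|_1\big\}, \tag{2.6}$$

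$$\|Sh\|_n^2\le2\|\zeta_X(h)\|^2+C_0(L/n)\|h\|_K^2, \tag{2.7}$$

with $C_0$ as in Lemma 5.1. Put $Q=\lambda(SS^*+\lambda I)^{-1}$. Let $\Omega_2$ be the event that $(f^0,\gamma^0)$ is feasible and $\|\mathbf Z^*Q\boldsymbol\epsilon\|_\infty\le\rho/4$.

**Theorem 2.1.** *Assume Conditions A and B and (2.3). Put $h=\tilde f-f^0$ and $u=\tilde\gamma-\gamma^0$. On $\Omega_1\cap\Omega_2$ we have $\|\hat\gamma-\gamma^0\|_1+\|u\|_1\lesssim s\tau$ and*

$$\|Sh+P\mathbf Zu\|_n^2\lesssim\psi(1/n)+L/n. \tag{2.8}$$

*Moreover, for every family $\mathcal E$ and every $(e,a)\in\mathcal E$,*

$$\big(\langle e,Sh\rangle_n+a^Tu\big)^2\lesssim\big(\omega\|e\|_n+\|a\|_2\big)^2\Big(\frac{\log|\mathcal E|}{n}+B\Big). \tag{2.9}$$

By (2.8), the error $Sh$ is close to a combination of the vectors $P\mathbf z_j$ with small $\ell_1$ norm. Relatively few directions are needed to approximate all such combinations, and (2.9) controls each of them. This leads to the main upper bound.

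**Theorem 2.2.** *Assume Conditions A and B and (2.3). With probability at least $1-5/n$, we have $\|\tilde\gamma-\gamma^0\|_1\lesssim s\tau$ and*

$$\|\zeta_X(\tilde f-f^0)\|^2\lesssim\psi\Big(\frac1n\Big)+\min\Big\{s\delta,\ \ \omega\delta+\omega^2B,\ \ \psi\Big(\frac{\omega^2}{n}\Big)+\omega^2B,\ \ pB\Big\}. \tag{2.10}$$

The first entry of the minimum is the rate of [17], with $\log(np)$ in place of $\log p$. It now holds for infinite dimensional $\mathcal H$, and each other entry can be smaller by a power of $n$. Neither conclusion requires smooth projections or a bound on $\Lambda_{\max}$. The loss never exceeds $4\mu_1$, so (2.10) also holds in expectation.

### 2.3. Lower bound

Fix $K$ and a law of $X$ whose scores $\xi_\ell=\zeta_X(\varphi_\ell)/\sqrt{\mu_\ell}$ satisfy $|\xi_\ell|\le2$ whenever $\mu_\ell>0$. An expansion in the eigenfunctions of $K$ with independent symmetric uniform coefficients is an example.

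For $\omega\in[2,\infty]$, let $\mathcal P(s,\omega)$ consist of all models (1.1) with this law of $X$, with $\|f^0\|_K\le1$ and $\|\gamma^0\|_0\le s$, that satisfy (2.1) and Conditions A and B with $\Lambda_{\min}^2=1/2$ and $C_z=3$. Define

$$\mathcal R=\inf_{\check f}\sup_{\mathcal P(s,\omega)}\mathbb E\|\zeta_X(\check f-f^0)\|^2,\qquad\bar\omega=\min(\omega,s,\sqrt p).$$

In this subsection, constants may depend on $K$ and the law of $X$, and $n$ is sufficiently large.

**Theorem 2.3.** *Assume (2.3).*

(i) *We have $\mathcal R\gtrsim\psi(1/n)+\min\{\psi(\bar\omega^2/n),\ \bar\omega s/n,\ p/n\}$.*

(ii) *If $q:=\min(\omega^2-1,p)\ge s^2$, then $\mathcal R\gtrsim\min\{1,\ (s^2/n)\log(1+q/s^2)\}$.*

(iii) *If $n<s^2\le p$, then $\mathcal R\gtrsim\min\{1,(\bar\omega s/n)^2\}/\log^2n$.*

**Corollary 2.4.** *Assume (2.3) and $s^2\le\max(n,p)$. Put*

$$\Psi=\min\Big[1,\ \psi\Big(\frac1n\Big)+\min\Big\{\psi\Big(\frac{\bar\omega^2}{n}\Big),\frac{\bar\omega s}{n},\frac pn\Big\}+\Big(\frac{\bar\omega s}{n}\Big)^2\Big].$$

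*Then*

$$\Psi/\log^2n\lesssim\mathcal R\lesssim L\log^2(np)\,\Psi.$$

*If $\omega=\infty$ and $p\ge\max(n^{\varepsilon},s^{2+\varepsilon})$ for a fixed $\varepsilon>0$, then, with constants depending also on $\varepsilon$,*

$$\mathcal R\asymp\min\{1,\ \psi(1/n)+s^2\log p/n\}.$$

The last statement includes finite dimensional $\mathcal H$. Hence the factor $s^2$ in [17] cannot be reduced under the conditions of that paper.

Theorem 3 in the arXiv version of [11] states a lower bound $s\log(p/s)/n$ for the functional term without specifying the dependence between $X$ and $Z$. The third entry in (2.10) shows that this bound cannot hold for every design.

The second step improves the estimator itself, as the next result shows.

**Proposition 2.5.** *Suppose also that Condition C of [17] holds, together with (2.3), $s\le p$ and $s\delta\to0$. There is a model in $\mathcal P(s,\sqrt{s+1})$ for which, with probability tending to one,*

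$$\|\zeta_X(\hat f-f^0)\|^2\gtrsim s\delta\qquad\text{and}\qquad\|\zeta_X(\tilde f-f^0)\|^2\lesssim L\delta .$$

## 3. Computing algorithm

Projecting $f$ on the span of $x_1,\dots,x_n$ preserves $Sf$ and does not increase $\|f\|_K$. Thus (2.4), the minimization of each $J_{e,a}$, and the final minimization are finite dimensional second-order cone programs. The only obstacle to efficient computation is the number of targets.

Let $\tilde f_1$ be the estimator that uses just the three families $\mathcal M_1$, $\mathcal V$ and $\{(e_\ell,0):\ell\le n\}$. It requires at most $2p+2n+2$ such programs, each of polynomial size.

**Theorem 3.1.** *Assume the conditions of Theorem 2.2 and $s^2\log(np)\le n$. With probability at least $1-5/n$,*

$$\|\zeta_X(\tilde f_1-f^0)\|^2\lesssim\psi(1/n)+L/n+\min\big\{s\delta,\ \sqrt L\,\omega\delta,\ \psi(L\omega^2\tau^2),\ Lp\tau^2\big\}.$$

Thus $\tilde f_1$ attains $\Psi$ up to logarithms. Its range is, up to the form of the logarithm, the whole range in which the prediction bound of [17] is informative.

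## 4. Numerical illustration

Since $\|\Pi^Tv\|\le\min\{\omega\|\tilde\Pi^Tv\|,C_z\|v\|_1\}$, inserting Lasso bounds into (2.2) charges $\min(\omega^2,s)\delta$ to the functional term. Table 1 compares this plug-in bound with Corollary 2.4. The entries are computed from the formulas and are not simulations.

**Table 1.** Rates, without logarithms, for $\mu_\ell\asymp\ell^{-2}$, $p=n$ and $s=n^{2/5}$.

| $\omega$ | $n^{1/10}$ | $n^{1/5}$ | $n^{3/10}$ | $n^{2/5}$ |
|---|---|---|---|---|
| Plug-in bound | $n^{-2/5}$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}$ |
| Minimax rate | $n^{-8/15}$ | $n^{-2/5}$ | $n^{-3/10}$ | $n^{-1/5}$ |

## 5. Proofs

This section contains the lemmas, and the Appendix derives the theorems from them. We use two published inequalities.

**(F1)** ([15, Theorem 1], for the squared loss.) Let $\mathcal F$ be a class of functions with $g^2\le b$. Suppose its Rademacher complexity is at most $r_n$ on every sample of size $n$. Then, for an absolute constant $C$, with probability at least $1-1/n$ every $g\in\mathcal F$ satisfies

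$$\|g\|^2\le C\big(\|g\|_n^2+r_n^2\log^3n+b\log n/n\big).$$

**(F2)** ([16, Theorem 7.2.1].) Let $G_i$ be independent positive semidefinite matrices of norm at most $U\le1$. Suppose $\sum_i\mathbb EG_i\preceq M$, where $M$ has norm one. Then

$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iG_i\Big)\ge2\Big\}\le2\operatorname{tr}(M)\,(\mathrm e/4)^{1/U}.$$

**Lemma 5.1.** *Under Condition B, there is $C_0=C_0(C_x,C_z)$ such that $\mathbb P(\Omega_1\cap\Omega_2)\ge1-5/n$.*

*Proof.* Apply (F1) to the functions $\langle x,h\rangle_K+Z^Tv$ with $\|h\|_K/\sqrt n+\tau\|v\|_1\le1$. Here $b\lesssim n$, and we may take $r_n=C_x+C_z\sqrt{2\log(2p)/n}/\tau\lesssim1$. Homogeneity gives (2.6).

Next put $a=8C_x^2\log n/n$, $y_i=(T+aI)^{-1/2}x_i$ and $G_i=y_i\otimes y_i/n$. We may take $U=1/(8\log n)$. Obtain $M$ from $T(T+aI)^{-1}$ by raising its top eigenvalue to one, so that $\operatorname{tr}M\le1+C_x^2/a\le n$. Apply (F2) to the compressions on $\varphi_1,\dots,\varphi_d$ and let $d$ increase. With probability at least $1-1/n$, we obtain $S^*S\preceq2(T+aI)$, which implies (2.7).

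For $\Omega_2$, condition on the covariates. The residual of $(f^0,\gamma^0)$ is $\boldsymbol\epsilon$. By Gaussian concentration, the first constraint in (2.5) fails with probability at most $1/n$. Each of the at most $3n$ families fails with probability at most $1/(3n^2)$. Finally, $0\preceq Q\preceq I$, so each coordinate of $\mathbf Z^*Q\boldsymbol\epsilon$ has variance at most $C_z^2/n$. The last requirement therefore fails with probability at most $2p(np)^{-9/2}\le1/n$. ∎

**Lemma 5.2.** *Under Condition A, on $\Omega_1$, every target satisfies $J_{e,a}(w_{e,a})\lesssim\omega\|e\|_n+\|a\|_2$.*

*Proof.* Give $\mathbb R^n\times\mathcal H\times\mathbb R^p$ the norm

$$\|y\|_n+\sqrt{L/n}\,\|h\|_K+\sqrt L\,\tau\|v\|_1.$$

On the subspace $y=Sh+\mathbf Zv$, consider the functional $\langle e,Sh\rangle_n+a^Tv$. Its norm is at most $A=C(\omega\|e\|_n+\|a\|_2)$. For the first summand this follows from (2.7), (2.1) and (2.6). For the second it follows from (2.2), Condition A and (2.6).

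By the Hahn–Banach theorem, there are $w,h',v'$ such that, for all $h$ and $v$,

$$\langle e,Sh\rangle_n+a^Tv=\langle w,Sh+\mathbf Zv\rangle_n+\langle h',h\rangle_K+v'^Tv,$$

with $\|w\|_n\le A$, $\|h'\|_K\le A\sqrt{L/n}$ and $\|v'\|_\infty\le A\sqrt L\,\tau$. The identity forces $h'=S^*(e-w)$ and $v'=a-\mathbf Z^*w$. Hence $J_{e,a}(w)\le A$. ∎

The next lemma hides active covariates among inactive ones.

**Lemma 5.3.** *Let $\alpha\in[-\frac12,\frac12]^n$ and $|b|\le1$. Let $A_1,\dots,A_k$ be independent $n\times N$ matrices of signs. In $A_l$, one uniformly chosen column $a_l$ is marked. Given the marks, all entries are independent, the $i$th entry of $a_l$ has mean $\alpha_i$, and unmarked entries have mean zero. Put $W=b\sum_la_l+\boldsymbol\epsilon$, with independent $\boldsymbol\epsilon\sim N(0,I_n)$. Then*

$$\mathrm{KL}\big(\mathcal L(A_1,\dots,A_k,W)\,\big\|\,\mathrm{Unif}\otimes\mathcal L(W)\big)\le\frac kN\big(\mathrm e^{4\|\alpha\|_2^2+4nb^2}-1\big).$$

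*Proof.* By the chain rule, the left side equals

$$\sum_l\mathbb E\,\mathrm{KL}\big(\mathcal L(A_l\mid W,A_1,\dots,A_{l-1})\,\|\,\mathrm{Unif}\big).$$

By convexity, the $l$th term does not decrease if we condition on all the other matrices and their marks. We then know $y=ba_l+\boldsymbol\epsilon$. The position of $a_l$ remains uniform, and its entries are independent with means $m_i=\tanh(\operatorname{artanh}\alpha_i+by_i)$.

The conditional density of $A_l$ is an average of $N$ functions, which are independent under the uniform law. Its $\chi^2$ divergence from that law is therefore $\{\prod_i(1+m_i^2)-1\}/N$. The $m_i$ are independent, and

$$\mathbb Em_i^2\le2\operatorname{artanh}^2\alpha_i+2b^2(1+b^2)\le4\alpha_i^2+4b^2.$$

The claim follows from $\mathrm{KL}\le\chi^2$. ∎

The last lemma lets rarely nonzero coefficients imitate a small deterministic shift.

**Lemma 5.4.** *Let $t>0$ and let $d\ge1$ be an integer. There are compound Poisson variables $U^+$ and $U^-$, with jumps in $[-1,1]$ and at most $td$ expected jumps each, such that $\mathbb EU^+-\mathbb EU^-=t$ and*

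$$\mathrm{TV}(U^++\epsilon,\ U^-+t+\epsilon)\le td/\sqrt{(d+1)!}$$

*for an independent standard normal $\epsilon$.*

*Proof.* Bernstein's inequality gives $|g'(0)|\le d\max_{[-1,1]}|g|$ for polynomials of degree at most $d$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-1,1]$, of total variation at most $d$, with $\int g\,d\nu=g'(0)$ for all such $g$. In particular, $\nu$ has mass zero and first moment one. Let $U^\pm$ have jump intensity $t\nu_\pm$.

Let $\phi$ be the standard normal density. Taylor's formula in $L_1$, together with $\|\phi^{(j)}\|_{L_1}\le\sqrt{j!}$, gives

$$\|\nu*\phi+\phi'\|_{L_1}\le d/\sqrt{(d+1)!}.$$

For $0\le a\le t$, let $\Gamma_a$ be the compound Poisson law with intensity $a\nu_++(t-a)\nu_-$, shifted by $t-a$. Taking Fourier transforms shows that

$$\partial_a(\Gamma_a*\phi)=\Gamma_a*(\nu*\phi+\phi').$$

Integrating over $a$ proves the bound. ∎

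## Appendix

**Proof of Theorem 2.1.** We eliminate $f$ from (2.4), as in [6], and then follow the usual Lasso argument [4]. For $y\in\mathbb R^n$,

$$\min_f\{\|y-Sf\|_n^2+\lambda\|f\|_K^2\}=\langle y,Qy\rangle_n. \tag{A.1}$$

In particular, $\langle Sf^0,QSf^0\rangle_n\le\lambda$. Put $v=\hat\gamma-\gamma^0$ and $D^2=\langle\mathbf Zv,Q\mathbf Zv\rangle_n$. Comparing the objective at $\hat\gamma$ and $\gamma^0$ gives

$$D^2\le2\langle Q(Sf^0+\boldsymbol\epsilon),\mathbf Zv\rangle_n+\rho\big(2\sqrt s\,\|v\|_2-\|v\|_1\big).$$

On $\Omega_2$, the first term on the right is at most $D^2/2+2\lambda+\rho\|v\|_1/2$. Thus

$$D^2+\rho\|v\|_1\le4\lambda+4\rho\sqrt s\,\|v\|_2 .$$

Apply (2.6) to $v$ and the minimizer in (A.1) for $y=-\mathbf Zv$. Since $\lambda\ge L/n$, (2.2) and Condition A give

$$\Lambda_{\min}\|v\|_2\le C_0\big(\sqrt2D+\sqrt L\,\tau\|v\|_1\big).$$

Substitute this in the preceding inequality. The term containing $\|v\|_1$ is absorbed on the left, because $\sqrt{sL}\,\tau\le\sqrt c$. We obtain $D^2+\rho\|v\|_1\lesssim\lambda+s\rho^2\lesssim\delta$, so $\|v\|_1\lesssim s\tau$. Since the true pair is feasible, $\|u\|_1\le2\|v\|_1\lesssim s\tau$. Also $\|h\|_K\le2$.

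By (2.7) and the min–max principle, $\hat\mu_\ell\le2\mu_\ell+C_0L/n$. Consequently, for every $t>0$ and $0\le m\le n$,

$$\min_{0\le k\le n}(kt+\hat\mu_{k+1})\lesssim\psi(t)+L/n,\qquad\|(I-P_m)Sh\|_n^2\le4\hat\mu_{m+1}. \tag{A.2}$$

The residuals of the two feasible pairs differ by $Sh+\mathbf Zu$. Now write

$$Sh+P\mathbf Zu=P(Sh+\mathbf Zu)+(I-P)Sh.$$

The first constraint in (2.5), (A.2) and the definition of $\hat m$ give (2.8).

For $w=w_{e,a}$ we have

$$\langle e,Sh\rangle_n+a^Tu=\langle w,Sh+\mathbf Zu\rangle_n-\langle S^*(w-e),h\rangle_K-(\mathbf Z^*w-a)^Tu .$$

Its absolute value is at most $J_{e,a}(w)\{2t_{\mathcal E}+2\sqrt{L/n}+\sqrt L\,\tau\|u\|_1\}$. Lemma 5.2 and $\tau\|u\|_1\lesssim\delta$ prove (2.9). ∎

**Proof of Theorem 2.2.** Work on $\Omega_1\cap\Omega_2$, and put $E_0=\psi(1/n)+L/n$. By (2.6), $\|\zeta_X(h)\|^2\lesssim\|Sh\|_n^2+L/n$. Every entry of the minimum in (2.10) is at least $L/n$. It therefore suffices to bound $\|Sh\|_n^2$ by a constant times $E_0$ plus each entry.

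*First entry.* Combine (2.8) with $\|P\mathbf Zu\|_n^2\le C_z^2\|u\|_1^2\lesssim s\delta$.

*Second entry.* We may assume $\omega\le s$ and $u\ne0$, since otherwise the preceding argument suffices. Draw $k$ independent vectors, each equal to $-\|u\|_1\operatorname{sign}(u_j)P\mathbf z_j$ with probability $|u_j|/\|u\|_1$. Their average has mean $-P\mathbf Zu$ and mean squared deviation at most $C_z^2\|u\|_1^2/k$. By (2.8), some realization $y$ of the average satisfies

$$\|Sh-y\|_n^2\lesssim E_0+s\delta/k .$$

If $y\ne0$, then $e=y/\|y\|_n$ gives a target in $\mathcal M_k$. Pythagoras' theorem and (2.9) yield

$$\|Sh\|_n^2\le\|Sh-y\|_n^2+\langle e,Sh\rangle_n^2\lesssim E_0+\frac{s\delta}{k}+\omega^2k\tau^2+\omega^2B .$$

The final bound also holds if $y=0$. For $k=\lceil s/\omega\rceil\le n$, each of the two middle terms is at most $2\omega\delta$.

*Third entry.* For $1\le m\le n$, the net property gives $\|P_mSh\|_n\le2\max_{\mathcal N_m}|\langle e,Sh\rangle_n|$. By (2.9) and (A.2),

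$$\|Sh\|_n^2\lesssim m\omega^2/n+\hat\mu_{m+1}+\omega^2B .$$

This also holds for $m=0$. Minimize over $m$ using (A.2).

*Fourth entry.* The singular values $\sigma_i$ of $P\mathbf Z$ satisfy $\sum_i\sigma_i^2=\sum_j\|P\mathbf z_j\|_n^2\le pC_z^2$. Applying (2.9) to $\mathcal V$ gives

$$\|P\mathbf Zu\|_n^2=\sum_i\sigma_i^2(a_i^Tu)^2\lesssim pB.$$

Now use (2.8). ∎

**Proof of Theorem 3.1.** Lemma 5.1 and Theorem 2.1 hold unchanged for the three families. Since $s\tau\le1$, we have $B+n^{-1}\log|\mathcal E|\lesssim L\tau^2$ for each of them. The first and fourth entries follow as above.

Summing (2.9) over $e_1,\dots,e_m$ gives $\|P_mSh\|_n^2\lesssim mL\omega^2\tau^2$. With (A.2), this proves the third entry. Finally, by (2.8), and by (2.9) for $\mathcal M_1$,

$$\|Sh\|_n^2=\langle Sh,Sh+P\mathbf Zu\rangle_n-\sum_ju_j\langle Sh,P\mathbf z_j\rangle_n\lesssim\sqrt{E_0}\,\|Sh\|_n+s\tau\cdot\sqrt L\,\omega\tau .$$

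This gives the second entry. ∎

**Proof of Theorem 2.3.** Put $\theta_\ell(f)=\mathbb E[\zeta_X(f)\xi_\ell]$. The scores are orthonormal, so the loss is at least $\sum_\ell\{\theta_\ell(\check f)-\theta_\ell(f^0)\}^2$. Below, $\eta_1,\eta_2,\dots$ are independent uniform signs, independent of $X$.

We shall use the inequality

$$\max_{1\le m\le M}\min(mt,\mu_m)\ge\min\{\psi(t)/2,\ Mt\}. \tag{A.3}$$

It is clear if $\mu_M\ge Mt$. Otherwise take the smallest $m$ with $\mu_m<mt$. Then $\psi(t)\le(m-1)t+\mu_m$, and each summand is at most the left side of (A.3).

*Parts (i) and (ii).* First take $z_j=\eta_j$, $\gamma^0=0$ and $f^0=b\sum_{\ell\le m}\sigma_\ell\varphi_\ell/\sqrt{\mu_\ell}$, with signs $\sigma_\ell$ and $b^2=\min\{1/(4n),\mu_m/m\}$. Changing one sign gives Kullback–Leibler divergence $2nb^2\le1/2$. Assouad's lemma and (A.3) yield the classical bound $\mathcal R\gtrsim\psi(1/n)$.

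Next, suppose positive integers $m,k,N$ and a number $0<b\le1$ satisfy

$$mk\le s,\quad mkN\le p,\quad1+kN\le\omega^2,\quad mk^2b^2\le\mu_m,\quad\frac kN(\mathrm e^{4nb^2}-1)\le\frac18 .$$

We claim that

$$\mathcal R\ge mk^2b^2/4. \tag{A.4}$$

Divide $mkN$ indices into $m$ groups, each consisting of $k$ blocks of size $N$. Set $z_j=\xi_\ell+\eta_j$ in group $\ell$, and $z_j=\eta_j$ outside the groups. Then $\mathbb E[\tilde\Pi\tilde\Pi^T]=I$ and $\Lambda_{\max}^2=kN$.

Draw uniform signs $\sigma_\ell$, and mark one uniform index in each block. Give the marked indices of group $\ell$ the coefficient $\sigma_\ell b$, and all other indices the coefficient zero. Take

$$f^0=-kb\sum_{\ell\le m}\sigma_\ell\varphi_\ell/\sqrt{\mu_\ell}.$$

Each resulting model lies in $\mathcal P(s,\omega)$ and has $Y=\sum_j\gamma_j^0\eta_j+\epsilon$.

Fix $\ell$, reveal the coefficients outside group $\ell$, and subtract their contribution. The part of the data that depends on $\sigma_\ell$ is as in Lemma 5.3, with $\alpha=0$ and amplitude $\sigma_\ell b$. The law of $W$ is the same for both signs. By Pinsker's inequality, both laws of the data are within total variation $1/4$ of one common law. Every estimate of $\sigma_\ell$ is therefore wrong with probability at least $1/4$. A wrong sign of $\theta_\ell(\check f)$ costs at least $k^2b^2$, and summing over $\ell$ proves (A.4).

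For (i), take

$$N=k=\max(1,\lfloor\bar\omega/2\rfloor),\qquad b^2=\min\{1/(40n),\ \mu_m/(mk^2)\}.$$

Then $\mathcal R\gtrsim\min(mk^2/n,\mu_m)$ for every $m\le M=\lfloor\min(s/k,p/k^2)\rfloor$, and $M\ge1$. Apply (A.3) with $t=k^2/n$, and use $k\asymp\bar\omega$.

For (ii), take $m=1$, $k=s$, $N=\lfloor q/s\rfloor$ and

$$b^2=\min\Big\{1,\ \frac{\mu_1}{s^2},\ \frac1{4n}\log\Big(1+\frac N{8s}\Big)\Big\}.$$

*Part (iii).* Let $c_1>0$ be a small constant, and put

$$d=\lceil\log n\rceil,\quad k=\lfloor c_1s\rfloor,\quad N=\Big\lfloor\frac p{2k}\Big\rfloor,\quad q=\Big\lfloor\min\Big\{\frac{\bar\omega^2}4,\frac{n^2}{s^2d^2}\Big\}\Big\rfloor,\quad t=\frac k{\sqrt{nq}} .$$

By (2.3) and $n<s^2\le p$, we have $1\le q\le p/4$, $\sqrt{q/n}\le1/d$, $k/N\le4c_1^2$ and $k/n\to0$.

We define two priors, $H_+$ and $H_-$. Under both, $z_j=\xi_1+\eta_j$ for $j\le q$. Put $\bar\eta=q^{-1/2}\sum_{j\le q}\eta_j$. Divide the next $kN$ indices into $k$ blocks of size $N$, and mark one uniform index in each.

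Given $X,\eta_1,\dots,\eta_q$, the covariates with $j>q$ are independent signs. They have mean zero, except that under $H_-$ the marked ones have mean $\bar\eta/\sqrt n$. Then $\Lambda_{\max}^2=q$, and $\mathbb E[\tilde\Pi\tilde\Pi^T]$ differs from $I$ in norm by at most $\sqrt{k/n}+k/n\le1/2$. Since $1+2q\le\omega^2$, these designs are admissible.

Give the marked indices the coefficient $n^{-1/2}$. For $j\le q$, let $\gamma_j^0=U_j^\pm/\sqrt n$, with independent copies of the variables in Lemma 5.4. The other coefficients are zero. Finally, set

$$f^0=\theta\varphi_1/\sqrt{\mu_1},\qquad\theta=-n^{-1/2}\sum_{j\le q}U_j^\pm.$$

Then

$$\mathbf Y=n^{-1/2}\sum_{j\le q}U_j^\pm\boldsymbol\eta_j+W,\qquad W=n^{-1/2}\sum_{j\text{ marked}}\mathbf z_j+\boldsymbol\epsilon .$$

We compare the two laws of the data in three steps.

1. Condition on the $X_i$, $\boldsymbol\eta_j$ and $U_j^\pm$. Apply Lemma 5.3 with $b=n^{-1/2}$, and with $\alpha_i=0$ under $H_+$ and $\alpha_i=\bar\eta_i/\sqrt n$ under $H_-$. By Chebyshev's inequality, $\|\alpha\|_2^2\le2$ with probability $1-o(1)$. At a total variation cost $O(c_1)+o(1)$, we may therefore replace the observed blocks by uniform signs independent of everything else, keeping the conditional law of $W$.

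2. Under $H_-$, we have
$$W_i=k\bar\eta_i/n+n^{-1/2}\sum_{j\text{ marked}}(z_{ij}-\alpha_i)+\epsilon_i.$$
Replace the variables $z_{ij}-\alpha_i$ by uniform signs, one at a time. Both variables are bounded, and their first three moments differ by $0$, $\alpha_i^2$ and at most $2|\alpha_i|$. Taylor expansion of $\phi$ in $L_1$ bounds each cost by $C(\alpha_i^2/n+|\alpha_i|n^{-3/2}+n^{-2})$. The expected total is $O(k/n)=o(1)$. The remaining drift equals $n^{-1/2}t\sum_j\boldsymbol\eta_j$, so it changes $U_j^-$ into $U_j^-+t$.

3. Replace $U_j^-+t$ by $U_j^+$, one index at a time. The vector $n^{-1/2}\boldsymbol\eta_j$ has Euclidean length one. Given the $\boldsymbol\eta_j$, the component of $\boldsymbol\epsilon$ along it is standard normal and independent of the orthogonal component. Lemma 5.4 bounds the total cost by $qtd/\sqrt{(d+1)!}$. This is $o(1)$, since $qtd\le k\le n$ and $d\ge\log n$.

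Thus the two laws are within total variation $0.1$ when $c_1$ is small and $n$ is large.

With prior probability at least $0.95$, the $U_j^\pm$ have at most $20qtd\le20k$ jumps in total. In that case $\|\gamma^0\|_0\le21k\le s$ and $|\theta|\le20qtd/\sqrt n\le20c_1\le\sqrt{\mu_1}$, so the model lies in $\mathcal P(s,\omega)$.

The two prior means of $\theta$ differ by

$$\Delta=qt/\sqrt n=k\sqrt q/n\asymp\min\{\bar\omega s/n,\ 1/d\},$$

and both variances are at most $qtd/n$.

Suppose $qt\ge320d$. Then $\theta$ is within $\Delta/4$ of its prior mean with probability at least $0.95$. The test that selects the mean nearer to $\theta_1(\check f)$ has error probabilities summing to at least $0.9$. Each of them is at most

$$0.1+\sup_{\mathcal P(s,\omega)}\mathbb P\{|\theta_1(\check f)-\theta_1(f^0)|\ge\Delta/4\}.$$

The supremum is therefore at least $0.35$. Hence $\mathcal R\gtrsim\Delta^2$, which implies (iii).

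If instead $qt<320d$, then $\Delta\lesssim d/\sqrt n=o(1/d)$. Hence $\bar\omega s/n\asymp\Delta$ and $(\bar\omega s/n)^2/d^2\lesssim1/n$. In this case (iii) follows from $\mathcal R\gtrsim\psi(1/n)$. ∎

**Proof of Corollary 2.4.** Put $y=\bar\omega s/n$, and let $M$ denote the inner minimum in $\Psi$. When $y\le1$, we have $\bar\omega^2/n\le\min(y,p/n,1)$, and so $\bar\omega^2/n\lesssim M$.

If $s^2\le n$, then $y\le1$ and $y^2\le\bar\omega^2/n\lesssim M$, so Theorem 2.3(i) gives the lower bound. Otherwise, combine parts (i) and (iii).

For the upper bound we may assume $\Psi<1$, since the loss is bounded. Then $y\le1$. We may also replace $\omega$ by $\min(\omega,\sqrt{19p})$, because $1+\Lambda_{\max}^2/\Lambda_{\min}^2\le19p$. Write $L'=L\log^2(np)$.

If $\omega>s$, then $\bar\omega\asymp s$ and $s\delta\lesssim L'M$. If $\omega\le s$, then $\omega\asymp\bar\omega$ and $\omega^2B\lesssim L'(M+y^2)$. The second and third entries in (2.10) then suffice, unless $p/n<y$. In that case $p<s^2$, so $s^2\le n$ and $pB\le2L'p/n$, and the fourth entry supplies the remaining term of $M$.

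The last assertion follows from the first entry in (2.10), the bound $4\mu_1$ on the loss, and Theorem 2.3(i) and (ii). ∎

**Proof of Proposition 2.5.** Take $f^0=0$. For $j\le s$, let $z_j=\xi_1+\eta_j$ and $\gamma_j^0=1$. For $j>s$, let $z_j=\eta_j$ and $\gamma_j^0=0$. Then (2.1) holds with $\omega^2=s+1$. Since $\dim\mathcal H<\infty$, we have $\psi(t)\lesssim t$, and the third entry in (2.10) gives the bound for $\tilde f$.

By Theorem 2.1, $v=\hat\gamma-\gamma^0$ satisfies $\|v\|_1\lesssim s\tau\to0$ with probability tending to one. Hence $\hat\gamma_j>0$ for $j\le s$. For $R=\boldsymbol\epsilon-S\hat f-\mathbf Zv$, the optimality conditions of (2.4) give

$$S^*R=\lambda\hat f,\qquad\langle\mathbf z_j,R\rangle_n=\rho/2\quad(j\le s).$$

Put $y=\sum_{j\le s}z_j-(s+1)\xi_1=\sum_{j\le s}\eta_j-\xi_1$, and let $\mathbf y$ be its vector of sample values. Since $s\lambda\to0$,

$$\langle\mathbf y,R\rangle_n\ge s\rho/2-o(1)\|\hat f\|_K .$$

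Each $yz_j$ is centered and sub-Gaussian with scale $O(\sqrt s)$, so $\|\mathbf Z^*\mathbf y\|_\infty=O_P(\sqrt s\,\tau)$. Moreover, $\langle\mathbf y,\boldsymbol\epsilon\rangle_n=O_P(\sqrt{s/n})$ and $\|S^*\mathbf y\|_K\le\sqrt{\mu_1}+O_P(\sqrt{s/n})$. Therefore

$$\langle\mathbf y,R\rangle_n\le(\sqrt{\mu_1}+o_P(1))\|\hat f\|_K+o_P(s\tau).$$

Together these give $\|\hat f\|_K\gtrsim s\tau$ with probability tending to one. Condition C and finite dimensionality give $\|\zeta_X(\hat f)\|\gtrsim\|\hat f\|_K$, which completes the proof. ∎
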